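# A Decision Procedure for Expressing Monadic Second-Order Specifications with Finite Sets, Cardinalities and Integer Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The language $\mathcal L_{[\,]}$ of Cristiá and Rossi combines finite sets, cardinality constraints and integer intervals with variable limits. New operators are added to it by writing quantifier-free formulas with auxiliary variables. For a large class of specifications, we show how to decide whether such a formula exists and how to compute one. The specifications describe sets contained in a finite integer interval. They are Boolean combinations of monadic second-order formulas over the order and linear constraints on the sizes of the Venn regions of those sets. More generally, we decide whether some $\mathcal L_{[\,]}$ formula lies between two specifications, the stronger of which may also count auxiliary sets. This is possible even though checking a given candidate is undecidable. For specifications without cardinality constraints, we characterize definability by a pumping law. For these we also decide definability when negation and integer quantifiers bounded to the interval are added, either as one existential block or with arbitrary alternation.

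**Keywords:** set theory, integer intervals, cardinality, definability, interpolation, decision procedure

## 1 Introduction

A set solver helps in verification only when the specification can be translated into its language. The language $\mathcal L_{[\,]}$ [7] is attractive because many properties normally written with quantifiers have quantifier-free encodings in it. These include the minimum of a set, its $i$-th smallest element and its maximal intervals.

Each of these encodings was found by hand. A user who fails to find the next one cannot tell whether it exists. The same question arises for negations, which a refutation-based tool needs in order to prove that an invariant is preserved.

In this paper we answer the question for specifications about sets $X_1,\dots,X_d$ contained in a finite interval. A *regular specification* is a monadic second-order (MSO) formula over that ordered interval. A *counting specification* is a Boolean combination of regular specifications and Presburger conditions on the sizes of the Venn regions of the $X_i$. A *projected specification* is a counting specification with some of its sets existentially quantified. We prove the following.

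1. Given a projected specification $P$ and a counting specification $Q$, it is decidable whether some $\mathcal L_{[\,]}$ formula, with auxiliary variables read existentially, follows from $P$ and implies $Q$. If so, one can be computed (Theorem 3). Taking $P=Q$ decides definability of counting specifications.
2. A regular specification is definable exactly when it obeys a pumping law for anagrams (Theorem 4).
3. For regular specifications, definability is also decidable when Boolean combinations of $\mathcal L_{[\,]}$ definitions are placed under integer quantifiers bounded to the interval. We treat one existential block (Theorem 5) and arbitrary alternation (Theorem 6).

The first result is a separation theorem in the sense of automata theory. The closest such theorems [15, 17] concern classes of regular languages. Here the separators count exactly, so they need not be regular, and inclusion in them is undecidable.

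*Structure of the paper.* Section 2 illustrates the problem. Section 3 defines the languages and reduces the problem to one about words. The procedure $\mathcal{DEF}_{[\,]}$ is described in Section 4 and proved correct in Section 5. Section 6 gives the characterizations. Sections 7 and 8 discuss related work and open questions. Two longer proofs are in Appendix A.

## 2 Motivation

Write a set as its characteristic word. A solution of an $\mathcal L_{[\,]}$ formula names a bounded number of integers, and these cut the word into factors. Inside each factor the formula can only count letters. Permuting the letters within the factors therefore gives another solution (Lemma 1).

**Example 1.** "$X$ contains two consecutive integers" is defined by $i\in X\land i+1\in X$. Its negation is not definable. Indeed, a bounded number of cuts in $(10)^n$, with $n$ large, leaves some factor $1010$ intact, and this can be changed to $1100$. ∎

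Exact counting helps even when the property is finite-state.

**Example 2.** Consider the words having a factor with at least three more 1s than 0s. One interval and two $size$ constraints define this property. It is also regular, since an automaton can track the largest surplus of a suffix until it reaches 3.

However, it is not a finite union of concatenations of regular languages closed under permuting letters. For finitely many such languages, there is an $m\ge1$ such that $0^m$ can be inserted into any of their words having at least $m$ zeros. The word $11(01)^n1$ has the property, and loses it when $0^m$ is inserted next to a zero. ∎

Cardinality constraints in the specification bring a further difficulty.

**Example 3.** Let $K=\mathtt c((\mathtt{ab})^+\mathtt c)^+$, and let $L$ consist of the words with no factor in $\mathtt c(\mathtt{ab})^+\mathtt c$. No formula accepts all of $K$ and none of $L$, because in a long word $\mathtt c(\mathtt{ab})^n\mathtt c$ some $\mathtt{ab}$ can be reversed.

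Now keep only the words of $K$ with at most twice as many $\mathtt a$'s as $\mathtt c$'s. Each has a factor $\mathtt c(\mathtt{ab})^j\mathtt c$ with $1\le j\le4$, and a formula can say so. All three letters still occur unboundedly often. The answer has changed because of their *ratio*. ∎

Our procedure builds a grammar describing words on which every bounded set of cuts fails. Some rules of this grammar are valid only if certain other rules are used far more often. We show that "far more often" can be replaced by one computable ratio.

## 3 $\mathcal L_{[\,]}$ and the specification languages

### 3.1 Syntax and semantics

We use $\mathcal L_{[\,]}$ as defined in [7, Section 3]. Its values are integers, ur-elements, and hereditarily finite sets built from them. Integer terms are linear, and ur-terms have only ur-terms as arguments. Set terms are variables, $\emptyset$, $\{x\sqcup X\}$ (meaning $\{x\}\cup X$), and intervals $[i,j]$ with integer terms as limits.

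The constraints are $=$, $\neq$, $\in$, $\notin$, $\le$, union, disjointness $\parallel$ and $size$. Formulas are built with $\land$ and $\lor$. Inclusion, intersection and difference are definable.

A *configuration* consists of integers $lo\le hi$ and sets $X_1,\dots,X_d$ contained in the *window* $[lo+1,hi]$. Its *word*, over $A=\{0,1\}^d$, records for each point of the window the sets containing it. Integer arguments in the window can be coded as singletons.

**Definition 1 (Derived constraint).** A *derived constraint* is a formula $\exists\bar z\,\Phi$, where $\Phi$ is an $\mathcal L_{[\,]}$ formula and $\bar z$ are variables of any sorts. Its arguments are a configuration and, in Section 6, possibly further integers. It *defines* $K\subseteq A^*$ if it holds on exactly the configurations whose word is in $K$.

A property that does not depend on the window loses nothing by this convention, since $lo$ and $hi$ can be made auxiliary variables.

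### 3.2 Specifications

Let $\psi(w)$ be the vector of letter counts of $w$. For the word of a configuration, it lists the sizes of the Venn regions in the window. Words $u,v$ are *anagrams* if $\psi(u)=\psi(v)$.

A *linear set* has the form $b+\mathbb Nv_1+\dots+\mathbb Nv_m$ with nonnegative integer vectors. A *semilinear set* is a finite union of linear sets. We use three classical facts, all effective:

- MSO defines exactly the regular languages [4].
- The semilinear sets are exactly the Presburger-definable sets of natural vectors [9].
- The image under $\psi$ of a context-free language is semilinear [13].

**Definition 2 (Specifications).** A *regular specification* is an MSO formula over the ordered window, with free variables $X_1,\dots,X_d$. A *counting specification* is a Boolean combination of regular specifications and Presburger conditions on $\psi(w)$. A *projected specification* has the form $\exists\bar Y\,P'$, where $\bar Y$ ranges over subsets of the window and $P'$ is a counting specification of $\bar X,\bar Y$.

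An *interpolant* for $P$ and $Q$ is a derived constraint $C$ such that $P\Rightarrow C$ and $C\Rightarrow Q$ hold on all configurations.

### 3.3 Rearrangements

A *$k$-factorization* of $w$ is a decomposition $w=w_1\cdots w_k$, with empty factors allowed. It has $k-1$ *cuts*, and its *profile* is $(\psi(w_1),\dots,\psi(w_k))$. A *rearrangement* of it is a word obtained by replacing each $w_i$ by an anagram.

**Definition 3 (Separation).** $K$ is *$k$-separated* from $L$ if every $w\in K$ has a $k$-factorization with no rearrangement in $L$. It is *separated* from $L$ if this holds for some $k$.

**Lemma 1 (Invariance).** *For each derived constraint $C$ there is a $k$ with the following property. Whenever $C$ holds on a configuration, its word has a $k$-factorization all of whose rearrangements satisfy $C$, with the same integer arguments.*

*Proof.* Fix a solution $\sigma$ of the underlying formula. Let $I$ be the set of values of its integer terms, including variables, and of the integer arguments. The size of $I$ is bounded in terms of $C$. Cut the window into at most $2|I|+1$ factors so that each point of $I$ in the window is a factor by itself.

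A rearrangement is induced by a permutation $\pi$ of $\mathbb Z$ that preserves each factor and fixes all points outside the window. Extend $\pi$ by the identity on ur-elements and by $\pi(X)=\{\pi(x):x\in X\}$ on sets. It fixes $I$ pointwise and preserves every interval with limits in $I$. By induction on terms, the value of a term under $\pi\circ\sigma$ is the image under $\pi$ of its value under $\sigma$. Since $\pi$ preserves equality, membership, union, disjointness and cardinality, $\pi\circ\sigma$ is a solution. ∎

**Lemma 2 (Profiles).** *For semilinear $\Theta$, the language of words having a $k$-factorization with profile in $\Theta$ is effectively definable.*

*Proof.* Introduce integers $lo=c_0\le\dots\le c_k=hi$. Form the Venn regions of $\bar X$ in each $[c_{j-1}+1,c_j]$ and name their sizes with $size$. Membership of these sizes in $\Theta$ is a disjunction of systems of linear equations with nonnegative auxiliary variables. ∎

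**Lemma 3 (Reduction to words).** *Let $P$ be a projected specification and $Q$ a counting specification. Let $K$ and $L$ be the languages of $P$ and $\neg Q$. An interpolant exists iff $K$ is separated from $L$. If $K$ is $k$-separated from $L$, an interpolant defining a language can be computed from $k$ and $Q$.*

*Proof.* An interpolant yields separation by Lemma 1.

Conversely, the profiles of all $k$-factorizations of words of $L$ form an effectively semilinear set $\Theta$. For regular $L$, mark each letter with the number of its factor and apply Parikh's theorem. Conditions on $\psi(w)$ are Presburger conditions on the profile, so the general case follows.

Apply Lemma 2 to the complement of $\Theta$. The resulting language is disjoint from $L$, and it contains $K$ if $K$ is $k$-separated from $L$. ∎

**Remark 1.** Candidate interpolants cannot be checked, even for regular $P$. Let $P$ describe the instruction sequences of a two-counter machine that lead from its initial state to its halting state, ignoring counter values. By Lemma 2, some derived constraint $C$ says that a counter becomes negative or a zero test is taken on a nonzero counter. Then $P\Rightarrow C$ iff the machine does not halt. This is the usual undecidability argument for inclusion in counting automata; compare [11].

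## 4 $\mathcal{DEF}_{[\,]}$: a procedure for finding interpolants

### 4.1 Basic instances

A *basic instance* is a pair $(K,L)$ with $L\subseteq A^*$ regular and
$$K=\lambda\big(K_0\cap\psi^{-1}(\Theta)\big).$$
Here $K_0\subseteq B^*$ is regular, $\Theta$ is semilinear, and $\lambda:B^*\to A^*$ is a morphism mapping letters to letters.

The language of $P$ is a finite union of languages $K_j$ of this form, where $\lambda$ forgets the auxiliary sets. The language of $\neg Q$ is a finite union of languages $L_i\cap\psi^{-1}(\Theta_i)$ with $L_i$ regular. The basic instances of $(P,Q)$ are the pairs
$$\big(K_j\cap\psi^{-1}(\Theta_i),\ L_i\big).\tag{1}$$

Rearrangement preserves $\psi$. So if $P$ is separated from $\neg Q$, every pair (1) is separated. Conversely, suppose the pairs are $k_{ij}$-separated. Taking common refinements of factorizations shows that $P$ is $(1+\sum k_{ij})$-separated from $\neg Q$.

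Fix a basic instance. Let $\alpha:B^*\to M$ be a morphism to a finite monoid recognizing $K_0$. Take a nondeterministic automaton for $L$, without $\varepsilon$-moves, with state set $V\ne\emptyset$. Let $\mathcal R$ be the monoid of binary relations on $V$ under composition. A relation is *accepting* if it relates an initial state to a final state.

For $u\in B^*$, let $\langle u\rangle\in\mathcal R$ consist of the pairs of states joined by a path labelled with an anagram of $\lambda(u)$. Then
$$\langle u\rangle\langle v\rangle\subseteq\langle uv\rangle.\tag{2}$$
For a factorization $f=(w_1,\dots,w_k)$, put $\langle f\rangle=\langle w_1\rangle\cdots\langle w_k\rangle$. This relation is accepting iff $\lambda(f)$ has a rearrangement in $L$.

### 4.2 Rules

**Definition 4 (Grammar).** The nonterminals are the elements of the monoid $S=M\times\mathcal R$. The set $\Gamma$ contains three kinds of rules.

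- *Letter rules:* $(\alpha(c),\langle c\rangle)\longrightarrow c$, for $c\in B\cup\{\varepsilon\}$.
- *Product rules:* $(\sigma\cdot\tau)\longrightarrow\sigma\ \tau$, for $\sigma,\tau\in S$.
- *Loop rules:* $(e,\,F\cup FgF)\longrightarrow(e,F)$, for each idempotent $(e,F)\in S$ and each one-pair relation $g$ with $FgF\not\subseteq F$.

A loop rule is identified with the triple $p=(e,F,g)$. We write $\delta_p$ for the product rule $(e,F)\longrightarrow(e,F)\ (e,F)$.

A loop rule says that if a factor is repeated often, some copy survives all cuts and can be rearranged to realize $g$.

A *derivation* is a derivation tree with terminal yield and any root. If its root is $(s,T)$ and its yield is $w$, then $\alpha(w)=s$.

**Definition 5 (Goals and witnesses).** A *goal* is a derivation with yield in $K_0\cap\psi^{-1}(\Theta)$ and a root $(s,T)$ with $T$ accepting. A *witness* for $p=(e,F,g)$ is a derivation with root $(e,F)$ whose yield $u$ satisfies $g\subseteq\langle u\rangle$.

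Let $\#D\in\mathbb N^\Gamma$ count the uses of each rule in $D$. Let $Z_0$ be the set of count vectors of goals, and $Z_p$ that of witnesses for $p$.

The *balance* of $x\in\mathbb N^\Gamma$ at a nonterminal is its number of occurrences on left sides minus its number on right sides, weighted by $x$. We use the following result [8, 22].

> **Balance criterion.** A vector $x$ is the count vector of a derivation with root $\sigma$ iff its balance is 1 at $\sigma$ and 0 elsewhere, and the left side of every rule in its support $\operatorname{supp}x$ is reachable from $\sigma$ by rules in $\operatorname{supp}x$.

Thus $\#D$ determines the root of $D$. It also determines the letter counts of the yield, and hence whether $D$ is a goal or a witness for $p$.

The sets $Z_0$ and $Z_p$ are effectively semilinear. To see this, let each rule emit its own name and apply Parikh's theorem. Then impose the conditions on the yield, which are semilinear once the root is fixed.

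### 4.3 Admissible vectors

Write $Z_0$ and all the $Z_p$ as finite unions of linear sets $b+\sum_i\mathbb Nv_i$. Let $\beta\ge1$ bound the coordinates of all the vectors $b+\sum_iv_i$, and fix an integer $\kappa\ge2\beta$. For $x_q>0$ define
$$\operatorname{Above}(x,q)=\{r\in\Gamma: x_r\ge\kappa x_q\}\ \subseteq\ \operatorname{supp}x\setminus\{q\}.$$

Ratios that reach $\kappa$ can all be made arbitrarily large at once.

**Lemma 4 (Stretching).** *Let $Z$ be $Z_0$ or some $Z_p$, let $x\in Z$, and let $h\ge1$. There is an $x'\in Z$ with the same support such that $x'_r\ge hx'_q$ whenever $q\in\operatorname{supp}x$ and $r\in\operatorname{Above}(x,q)$.*

*Proof.* Write $x=b+\sum_in_iv_i$. For $j\ge1$ put $x^{(j)}=b+\sum_in_i^jv_i$. This vector lies in $Z$ and has the same support as $x$. For $r$ in that support, let $\mu_r=\max(\{1\}\cup\{n_i:v_i(r)>0\})$. Then
$$\mu_r^j\le x^{(j)}_r\le\beta\mu_r^j.$$
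If $x_r\ge2\beta x_q>0$, the case $j=1$ gives $\mu_r\ge2\mu_q$. Hence $x^{(j)}_r\ge(2^j/\beta)\,x^{(j)}_q$. Take $j$ large. ∎

**Definition 6 (Admissibility).** A vector $x\in\mathbb N^\Gamma$ is *admissible* if, for each loop rule $p\in\operatorname{supp}x$, the set $\operatorname{Above}(x,p)$ contains $\delta_p$ and includes the support of some admissible $z\in Z_p$.

The recursion is well founded, because $z$ has smaller support than $x$.

### 4.4 The solver

Associate the following numbers with the basic instance:
$$N=\kappa2^{|\Gamma|}+1,\qquad \Lambda=(2N|V|^2+2)^{9|S|},\qquad k^*=(\Lambda+1)^{|\mathcal R|}.\tag{3}$$

**Algorithm 1.** The procedure $\mathcal{DEF}_{[\,]}(P,Q)$.

```
k ← 1
for each basic instance of (P,Q):
    compute Γ, Z_0, the sets Z_p, κ and k*
    if admissible(Z_0, Γ): return "no interpolant"
    k ← k + k*
return the formula of Lemma 3 for k and Q

procedure admissible(Z, E):
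    for each E0 ⊆ E and each family of sets E_p ⊆ E0 \ {p},
            indexed by the loop rules p in E0:
        if some x in Z has supp x = E0 and Above(x,p) = E_p for all p:
            if δ_p ∈ E_p and admissible(Z_p, E_p) for all p:
                return true
    return false
```

The test on $x$ is a Presburger sentence, and each recursive call has a smaller $E$. Hence `admissible(Z,E)` terminates. It reports whether $Z$ contains an admissible vector with support in $E$.

## 5 $\mathcal{DEF}_{[\,]}$ is a decision procedure

### 5.1 Soundness

Call $w\in B^*$ *$k$-robust* for $(s,T)$ if $\alpha(w)=s$ and $T\subseteq\langle f\rangle$ for every $k$-factorization $f$ of $w$.

**Lemma 5.**

1. *Each $c\in B\cup\{\varepsilon\}$ is $k$-robust for $(\alpha(c),\langle c\rangle)$.*
2. *If $u$ and $v$ are $k$-robust for $\sigma$ and $\tau$ respectively, then $uv$ is $k$-robust for $\sigma\tau$.*
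3. *If $u$ and $v$ are $k$-robust for an idempotent $(e,F)$ and $g\subseteq\langle u\rangle$, then $u^{k+1}v$ is $k$-robust for $(e,F\cup FgF)$.*

*Proof.* Part 1 holds because $\langle\varepsilon\rangle$ is the identity. For part 2, a $k$-factorization of $uv$ induces $k$-factorizations of $u$ and $v$, and (2) applies.

For part 3, let $f$ be a $k$-factorization of $u^{k+1}v$. Part 2 gives $F\subseteq\langle f\rangle$. One of the last $k$ copies of $u$ has no cut in its interior. By part 2, the words to its left and to its right are both $k$-robust for $(e,F)$. So (2) gives $\langle f\rangle\supseteq F\langle u\rangle F\supseteq FgF$. ∎

**Theorem 1 (Soundness).** *For a basic instance, if $Z_0$ contains an admissible vector, then $K$ is not separated from $L$.*

*Proof.* Fix $k$. We prove the following claim by induction on $|\operatorname{supp}x|$.

> Let $Z$ be $Z_0$ or some $Z_p$, and let $x\in Z$ be admissible. There is a derivation $D$ with $\#D\in Z$ and $\operatorname{supp}\#D=\operatorname{supp}x$ whose yield is $k$-robust for its root.

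Below, $p$ ranges over the loop rules in $\operatorname{supp}x$. By admissibility and induction, $p$ has a witness $W_p$ with $k$-robust yield that uses only rules in $\operatorname{Above}(x,p)$. Put
$$t_p=(k+1)\,(\#W_p+\mathbf 1_{\delta_p}),$$
where $\mathbf 1_{\delta_p}$ is a unit vector. The vector $t_p$ has balance 0 everywhere, and its support lies in $\operatorname{Above}(x,p)$.

We reserve one copy of $t_p$ for each use of $p$ outside the witnesses. Let $\gamma$ be the largest coordinate of $\sum_pt_p$. Obtain $x'\in Z$ from Lemma 4 with $h=\gamma+1$, and define
$$y_r=x'_r-\sum_p y_p\,t_p(r).\tag{4}$$
This is a recursion on the value of $x_r$, since $t_p(r)>0$ implies $x_p<x_r$.

Outside $\operatorname{supp}x$ we have $y_r=0$. Inside it we have $0<y_r\le x'_r$, because inductively
$$0\le\sum_py_p\,t_p(r)\le\sum_px'_p\,t_p(r)\le\frac{\gamma}{\gamma+1}\,x'_r.$$
Thus $y$ has the same support and the same balance as $x'$. By the balance criterion, $y=\#D'$ for some derivation $D'$.

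At each node of $D'$ that uses a loop rule $p$, insert a chain of $k+1$ uses of $\delta_p$ between the node and its child. Give each inserted node a copy of $W_p$ as its left subtree. Call the result $D$. By (4), $\#D=x'\in Z$. By Lemma 5 and induction on $D'$, the yield of $D$ is $k$-robust for its root. This proves the claim.

For $Z=Z_0$, the derivation $D$ is a goal. If $w$ is its yield, then $\lambda(w)\in K$, and every $k$-factorization of $\lambda(w)$ has a rearrangement in $L$. Since $k$ was arbitrary, $K$ is not separated from $L$. ∎

### 5.2 Completeness

For $T\in\mathcal R$, let $\iota(T)=|\mathcal RT\mathcal R|$ be the size of the ideal it generates. Clearly $\iota(TT')\le\min(\iota(T),\iota(T'))$.

**Lemma 6.** *For each loop rule $(e,F,g)$ we have $\iota(F\cup FgF)<\iota(F)$.*

*Proof.* Let $X=F\cup FgF=F(F\cup g)F$, so that $\iota(X)\le\iota(F)$. If equality holds, then $F=UXU'$ for some $U,U'\in\mathcal R$, and hence $F=(FUF)X(FU'F)$. In the finite monoid $F\mathcal RF$, whose identity is $F$, every factor of the identity is invertible. So $X^n=F$ for some $n\ge1$. Since $F\subseteq X$ and $XF=X$, we get $X\subseteq X^n=F$. This contradicts $FgF\not\subseteq F$. ∎

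Call a derivation *rich* if the following holds at each node using a loop rule $p=(e,F,g)$. The subtree at its child is assembled by $\delta_p$ from a sequence of derivations with root $(e,F)$, and at least $N$ of these are witnesses for $p$. Subtrees of rich derivations are rich.

**Lemma 7.** *If $D$ is rich, then $\#D$ is admissible.*

*Proof.* We use induction on the size of $D$. Let $x=\#D$ and let $p$ be a loop rule with $x_p>0$.

Going from a child to its parent never increases $\iota$ of the relation in the label. By Lemma 6, a loop rule decreases it. Hence no node using $p$ lies below another node using $p$.

It follows that $D$ contains $Nx_p$ disjoint witnesses for $p$, and at least $(N-1)x_p\ge\kappa x_p$ uses of $\delta_p$. By the choice of $N$, at least $\kappa x_p$ of these witnesses have the same support $E$. Therefore $E\cup\{\delta_p\}\subseteq\operatorname{Above}(x,p)$. The count vectors of these witnesses are admissible by induction. ∎

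**Lemma 8.** *Every $w\in B^*$ is the yield of a rich derivation with a root $(s,T)$ such that some $k^*$-factorization $f$ of $w$ has $\langle f\rangle\subseteq T$.*

The proof is in Appendix A. It applies loop rules greedily, in rounds. Where no loop rule applies, a bounded number of cuts suffices, and Lemma 6 bounds the number of rounds.

**Theorem 2 (Completeness).** *For a basic instance, if $Z_0$ contains no admissible vector, then $K$ is $k^*$-separated from $L$.*

*Proof.* Suppose not. Then there is a $w\in K_0\cap\psi^{-1}(\Theta)$ such that $\langle f\rangle$ is accepting for all its $k^*$-factorizations. The derivation given by Lemma 8 is therefore a goal. By Lemma 7 its count vector is admissible, a contradiction. ∎

### 5.3 Decidability and complexity

**Theorem 3 (Decidability).** *Let $P$ be a projected specification and $Q$ a counting specification. Then $\mathcal{DEF}_{[\,]}(P,Q)$ terminates. It returns an interpolant if one exists, and otherwise reports that none exists. In particular, definability of counting specifications by derived constraints is decidable.*

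*Proof.* Termination was shown in Section 4.4. If an admissible vector is found in some $Z_0$, that basic instance is not separated, by Theorem 1. By Section 4.1 and Lemma 3, no interpolant exists.

Otherwise, Theorem 2 and Section 4.1 show that $P$ is $k$-separated from $\neg Q$ for the computed $k$. Lemma 3 then gives an interpolant. ∎

A basic instance given by nondeterministic automata and an existential Presburger formula can be decided in exponential space. Taking $M$ to be a monoid of relations, $|\Gamma|$ is at most exponential. The sets $Z_0$ and $Z_p$ have existential Presburger definitions of exponential size [22]. By the bounds on minimal solutions of linear systems [19], $\kappa$ can be chosen with exponentially many bits. Each test in Algorithm 1 is then an NP query of exponential size, and the recursion has depth at most $|\Gamma|$. We do not claim a matching lower bound.

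## 6 Expressiveness of $\mathcal L_{[\,]}$ and of its quantified extensions

In this section $L\subseteq A^*$ is regular and $\alpha:A^*\to M$ is its syntactic morphism. For $s,t\in M$, write $s\le t$ if $xsy\in\alpha(L)$ implies $xty\in\alpha(L)$ for all $x,y\in M$. This order is compatible with multiplication. We use Simon's theorem [20].

> **Factorization trees.** Every nonempty sequence of elements of a finite monoid $M'$ is the sequence of leaves of an ordered tree of height at most $9|M'|$ with the following property. Each inner node has either two children, or at least three children whose products are all the same idempotent.

The next lemma is a standard argument for polynomial closure [16]. We include it because our languages $H_e$ need not be regular.

**Lemma 9.** *For each idempotent $e\in M$, let $H_e\supseteq\alpha^{-1}(e)$ be a language such that $e\le e\alpha(v)e$ for all $v\in H_e$. Then $L$ is a finite union of concatenations of letters and languages $H_e$.*

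*Proof.* Suppose $w$ has a factorization tree of height $h$. We construct a concatenation $\Pi$ of fewer than $2^{h+1}$ terms such that $w\in\Pi$ and $\alpha(w)\le\alpha(w')$ for all $w'\in\Pi$.

At a leaf, take the letter. At a binary node, concatenate the results for the children. At a node with idempotent $e$, take $\Pi'H_e\Pi''$, where $\Pi'$ and $\Pi''$ belong to the first and last children. Each word in it has image at least $e\alpha(v)e\ge e$ for some $v\in H_e$.

If $w\in L$, then $\Pi\subseteq L$. Since the height is bounded, only finitely many $\Pi$ occur. The empty word uses the empty concatenation. ∎

### 6.1 Derived and negative constraints

**Theorem 4 (The anagram law).** *A regular language $L$ is defined by a derived constraint iff*
$$e\le e\,\alpha(v)\,e\quad\text{whenever }u,v\text{ are anagrams and }e=\alpha(u)\text{ is idempotent}.\tag{5}$$
*Both $L$ and its complement are so defined iff (5) holds with equality.*

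*Proof.* Suppose $L$ is definable and take $k$ from Lemma 1. If $xuy\in L$, then $xu^{k+2}y\in L$. In the factorization of this word given by Lemma 1, one of the $k$ inner copies of $u$ has no cut in its interior. Replacing that copy by $v$ proves (5).

Conversely, let $H_e$ consist of all anagrams of words in $\alpha^{-1}(e)$. By (5), Lemma 9 applies. Each resulting concatenation is definable by Parikh's theorem and Lemma 2.

Complementing $L$ reverses the order, which gives the last statement. ∎

### 6.2 One block of integer quantifiers

An *$\exists\forall$-definition* has the form $\exists i_1,\dots,i_m\in[lo,hi]:\Psi$, where $\Psi$ is a Boolean combination of derived constraints. Negating a derived constraint quantifies its auxiliary variables universally, which explains the name.

Satisfiability of these definitions is undecidable. Indeed, following the control graph of a machine is a universal condition on adjacent instructions, so Remark 1 applies. Nevertheless, Theorem 3 lets us decide which regular languages they define.

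We need a version of the coding lemma of Paturi, Pudlák and Zane [14]. Let $\mathcal F\subseteq U^n$ be nonempty, where $|U|=q$, and fix $k<n$. Call an index $j$ *free* in $f\in\mathcal F$ if, for every $u'\in U$ and every set $J$ of at most $k$ other indices, some $f'\in\mathcal F$ agrees with $f$ on $J$ and has $f'_j=u'$.

**Lemma 10.** *If no $f\in\mathcal F$ has more than $k$ free indices, then $q\ge2$ and $|\mathcal F|\le q^n(1-1/q)^{(n-k)/(k+1)}$.*

The proof is in Appendix A.

**Theorem 5.** *A regular language $L$ has an $\exists\forall$-definition iff $e\le ese$ for all $s\in M$ and all idempotents $e\in M$ such that $\alpha^{-1}(s)$ is not separated from $\alpha^{-1}(e)$. This condition is decidable.*

*Proof.* Decidability follows from Lemma 3 and Theorem 3.

Assume the condition and fix an idempotent $e$. For each $s$ such that $\alpha^{-1}(s)$ is separated from $\alpha^{-1}(e)$, Lemma 3 gives a definable language containing the former and disjoint from the latter. Let $H_e$ be the complement of the union of these languages. Then Lemma 9 applies.

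Each resulting concatenation has an $\exists\forall$-definition. Quantify its cut points, and apply each defining constraint to the intersections of the $X_i$ with the corresponding factor. Finite unions can share one quantifier block.

Conversely, suppose $L$ has an $\exists\forall$-definition built from $C_1,\dots,C_t$. Let $k$ exceed the sum of their constants from Lemma 1. If $\alpha^{-1}(s)$ is not separated from $\alpha^{-1}(e)$, there is a $u\in\alpha^{-1}(s)$ each of whose $k$-factorizations has a rearrangement in
$$U=\{u':\psi(u')=\psi(u),\ \alpha(u')=e\}.$$

Take words $x,y$ with $\alpha(x)e\alpha(y)\in\alpha(L)$. We must show that $\alpha(x)ese\alpha(y)\in\alpha(L)$. By appending a word of $U$ to $x$ and prepending one to $y$, we may assume $\alpha(x)e=\alpha(x)$ and $e\alpha(y)=\alpha(y)$.

For $f\in U^n$, the word $w_f=xf_1\cdots f_ny$ lies in $L$. Place it at $lo=0$ and record the following data:

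- values of $i_1,\dots,i_m$ that make $\Psi$ true;
- the resulting truth values of $C_1,\dots,C_t$;
- the cuts, fewer than $k$ in total, that Lemma 1 gives for the true constraints.

The number of possible records is polynomial in $n$. So some family $\mathcal F\subseteq U^n$ of inverse polynomial density shares one record. For large $n$, Lemma 10 gives an $f\in\mathcal F$ with more than $k$ free indices. Choose a free $j$ such that the block $f_j$ has no recorded cut in its interior. Let $w'$ be $w_f$ with that block replaced by $u$, and keep the values of $i_1,\dots,i_m$.

The true constraints remain true on $w'$, by Lemma 1. Suppose a false constraint becomes true, and take its factorization of $w'$ from Lemma 1. The cuts inside $u$ give a factorization of $u$ with a rearrangement $u'\in U$. Let $J$ index the other blocks having an interior cut.

Since $j$ is free, some $f'\in\mathcal F$ agrees with $f$ on $J$ and has $f'_j=u'$. All blocks are anagrams, so $w_{f'}$ and $w'$ have the same letter counts up to each cut and in total. Hence the constraint holds on $w_{f'}$, contrary to the shared record.

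All truth values are therefore unchanged, and $w'\in L$. Its image is $\alpha(x)ese\alpha(y)$. ∎

### 6.3 Arbitrary integer quantifiers

A *first-order definition* is built from derived constraints by Boolean connectives and integer quantifiers ranging over $[lo,hi]$.

Let the *kernel* of $\alpha$ consist of the $s\in M$ that, for every $m\ge1$, are the image of a word whose letter counts are all divisible by $m$. We use two published results.

- If the kernel contains no nontrivial group, then $L$ is obtained by Boolean operations and concatenation from single letters and languages that count letters modulo an integer [18].
- For $q\ge2$, circuits of constant depth and polynomial size, with unbounded fan-in AND and OR gates and negations, cannot test whether the number of ones is divisible by $q$ [21].

**Theorem 6.** *A regular language $L$ has a first-order definition iff there are no anagrams $u,v$ such that $\alpha(u)$ is the identity of a subgroup of $M$ and $\alpha(v)$ is a different element of that subgroup. This condition is decidable.*

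*Proof.* To decide the condition, intersect the semilinear sets $\psi(\alpha^{-1}(e))$ and $\psi(\alpha^{-1}(g))$ for the finitely many relevant pairs $e,g$.

Suppose such $u,v$ exist and $L$ has a first-order definition. For $z\in\{0,1\}^n$, let $w_z$ be obtained by replacing each 0 by $u$ and each 1 by $v$. Fix words $x,y$ and values of the quantified integers. By Lemma 1, a derived constraint true on $xw_zy$ stays true as long as the fewer than $k$ blocks with an interior cut are unchanged. As a function of $z$, it is thus a disjunction of polynomially many conjunctions of literals.

Expanding the quantifiers gives circuits of constant depth and polynomial size for "$xw_zy\in L$". Since $M$ is syntactic, finitely many such tests determine $\alpha(w_z)$. They therefore determine whether the number of ones in $z$ is divisible by the order of $\alpha(v)$, which is impossible.

Conversely, suppose no such anagrams exist. We show that the kernel contains no nontrivial group. Assume it contains one, with identity $e$ and an element $g\ne e$. The set $\psi(\alpha^{-1}(e))$ is closed under addition, so its differences form a subgroup $\Delta$ of $\mathbb Z^A$.

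Choose words $v,t$ with images $g,g^{-1}$. For every $v'$ with image $g$,
$$\psi(v)-\psi(v')=\psi(vt)-\psi(v't)\in\Delta.$$
As $g$ is in the kernel, the class of $\psi(v)$ in the finitely generated abelian group $\mathbb Z^A/\Delta$ is divisible by every $m$. That class is therefore zero. So $\psi(v)=\psi(u)-\psi(u')$ with $\alpha(u)=\alpha(u')=e$. Then $u$ and $vu'$ are anagrams with images $e$ and $g$, a contradiction.

By [18], $L$ is built from letters and modular counts by Boolean operations and concatenation. Letters and modular counts are definable by Lemma 2. A concatenation is expressed by quantifying a cut point and restricting both definitions to their factors. ∎

**Example 4.** "$X$ has an even number of maximal nonempty intervals" is a regular specification. The anagrams $01010$ and $01100$ show that it has no first-order definition. The negation in Example 1 has an $\exists\forall$-definition, but is not a derived constraint. ∎

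**Remark 2.** Lemma 1 remains true if arbitrary predicates on integers, such as multiplication, are added to $\mathcal L_{[\,]}$. It is the only property of derived constraints used in our undefinability proofs. Adding such predicates therefore changes none of the answers in Theorems 3–6.

## 7 Related Work

Kuncak, Piskac and Suter [12] decide satisfiability for ordered sets with cardinalities, minima and maxima. Cristiá and Rossi [7] introduce $\mathcal L_{[\,]}$ and study its expressiveness through examples.

We use the language of [7] but not its solver. The distinction matters because the minimum-solution test in Algorithm 1 of [7], as printed, is incomplete. Consider
$$X\subseteq[1,m]\land Y\subseteq[1,m]\land X\parallel Y\land size(X,n)\land size(Y,n)\land 1\le n\land m=3n-2.$$
This formula fails at the minimum $n=1$ but is satisfiable with $n=2$.

Projected specifications correspond to the Parikh automata of Klaedtke and Rueß [11]. Clemente et al. [5] decide whether two such languages have a *regular* separator. Example 1 and the existence of nonregular derived constraints show that their class of separators is incomparable with ours. The languages of Lemma 2 also appear in the work of Blondin et al. [3], as an existential logic over word intervals whose languages are semi-decided by population protocols with ordered agents. We know of no earlier procedure for definability or separation in that logic.

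The closest techniques are due to Place and Zeitoun. Separation by the polynomial closure of a class of regular languages is decidable when the class is finite [15], and when it consists of group languages with decidable separation [17], under the usual closure assumptions. From this line of work we take the operation $F\mapsto FGF$, the inequality $e\le ese$, and the use of separation at one level to decide definability at the next [15, 16]. Theorem 4 is a direct adaptation of their characterization. Example 2 shows that exact counts cannot be replaced by threshold and modular counts. The new ingredients for Theorem 3 are the rule-count vectors, their admissibility and the stretching argument. The rounds in Lemma 8 are modelled on bounded-height computations in stabilisation monoids [6].

Barloy et al. [1] characterize the regular languages with a neutral letter that are definable in $\exists\forall$ first-order logic with arbitrary numerical predicates, without letter counting. Like theirs, our proof of Theorem 5 uses the method of limits from circuit complexity [10]. Theorem 6 follows the pattern of the characterization of regular languages in $\mathrm{AC}^0$ by Barrington et al. [2].

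## 8 Conclusions and Future Work

For counting specifications, the search for an $\mathcal L_{[\,]}$ encoding of a property or of its negation can be replaced by an algorithm. The same algorithm finds interpolants when the stronger specification counts auxiliary sets. For regular specifications, definability is also decidable in two extensions with bounded integer quantifiers.

The procedure has not been implemented, and the bound (3) is too large for direct use. Its exact complexity is open. So is the existence of interpolants when $P$ and $\neg Q$ are both projected specifications. In that case the relations $\langle u\rangle$ carry counter values and no longer form a finite monoid.

## A Proofs

### Proof of Lemma 8

Say that a derivation with root $(s,T)$ has *cost at most $c$* if its yield has a $c$-factorization $f$ with $\langle f\rangle\subseteq T$. The *product* of a nonempty sequence of derivations joins them by product rules. Its root and yield do not depend on the bracketing, and its cost is at most the sum of their costs.

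Call a sequence *reducible* if, for some loop rule $p=(e,F,g)$, it has a contiguous subsequence that splits into consecutive nonempty groups such that

- the product of every group has root $(e,F)$, and
- at least $N$ of these products are witnesses for $p$.

**Claim.** *If a nonempty sequence is irreducible and its members have cost at most $c$, then its product has cost at most $\Lambda c$.*

Take a factorization tree of height at most $9|S|$ for the sequence of roots. Put $m=N|V|^2+1$. By (3), it suffices to show that each level of the tree multiplies the bound on the cost by at most $2m$. This is clear at a binary node.

Consider a node whose children have the idempotent root $(e,F)$, yields $y_1,\dots,y_n$, and cost at most $c'$. Call a range $[i,j]\subseteq[1,n]$, with $i\le j$, *bad* if
$$F\langle y_i\cdots y_j\rangle F\not\subseteq F.$$
The product over a bad range is a witness for some loop rule $(e,F,g)$. If there were $N|V|^2$ disjoint bad ranges, then $N$ of them would share the same $g$. Taking these ranges and the remaining children as groups would make the sequence reducible.

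So every family of disjoint bad ranges has fewer than $N|V|^2$ members. Repeatedly choose, among the bad ranges containing no marked index, one that ends first, and mark its right end. The chosen ranges are disjoint. Hence fewer than $N|V|^2$ marks meet all bad ranges. Mark $1$ and $n$ as well, for a total of at most $m$ marks.

Factor each marked $y_i$ into $c'$ factors whose relation is contained in $F$. Keep each maximal unmarked range as a single factor. This gives at most $2mc'$ factors. Their relation is contained in a product
$$FH_1FH_2\cdots F,$$
where each $H_i$ is either the identity or the relation of a range that is not bad. Since $FH_iF\subseteq F$, this product is contained in $F$. The claim follows.

For $w=\varepsilon$, the letter rule proves the lemma. Otherwise, start with the sequence of letter derivations for $w$ and proceed in rounds. After $t$ rounds we maintain the following invariant:

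1. The members are rich, and their yields concatenate to $w$.
2. Each member has cost at most $(\Lambda+1)^t$.
3. Each member except possibly the last has a root $(s,T)$ with $\iota(T)\le|\mathcal R|-t$.

The invariant holds for $t=0$. To perform a round, put $c=(\Lambda+1)^t$ and scan the sequence from left to right.

If the unprocessed part is reducible, take its shortest reducible prefix. Removing the last member of this prefix leaves a nonempty irreducible sequence. By the claim, the product of the prefix has cost at most $(\Lambda+1)c$.

Inside the prefix, form the products of the groups that show reducibility. Join them by $\delta_p$ and apply the loop rule $p=(e,F,g)$ above them. Join the result to the other members of the prefix by product rules. The new derivation is rich. It has the same yield as the product of the prefix, and its relation contains the relation of that product. So its cost is also at most $(\Lambda+1)c$.

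The subsequence to which $p$ was applied has at least two members. Its first member is therefore not the last of the whole sequence, and condition 3 gives $\iota(F)\le|\mathcal R|-t$. By Lemma 6, the relation $T$ at the new root satisfies
$$\iota(T)\le\iota(F\cup FgF)\le|\mathcal R|-t-1.$$

Output the new derivation and continue with the unprocessed part. If a nonempty irreducible remainder is left, output its product as the last member. Its cost is at most $\Lambda c$. This restores the invariant for $t+1$.

Since $\iota$ is always positive, only one member remains after $|\mathcal R|$ rounds. It is rich, yields $w$, and has cost at most $k^*$. ∎

### Proof of Lemma 10

If $q=1$, all $n>k$ indices are free. So $q\ge2$.

Choose a uniformly random order of the indices. Generate a member of $\mathcal F$ in that order, choosing each coordinate uniformly among the values for which the partial assignment still extends to a member of $\mathcal F$.

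Fix $f\in\mathcal F$. For each index $j$ that is not free in $f$, fix a set $J_j$ of at most $k$ other indices whose values in $f$ exclude some value at $j$. Let $Y$ count the non-free $j$ that come after all of $J_j$ in the random order. Then $\mathbb E[Y]\ge(n-k)/(k+1)$.

While $f$ is being generated, there are at most $q-1$ choices at each index counted by $Y$, and at most $q$ at every other index. By convexity,
$$\Pr[f]\ \ge\ q^{-n}\,\mathbb E\!\left[\Big(\frac q{q-1}\Big)^{Y}\right]\ \ge\ q^{-n}\Big(\frac q{q-1}\Big)^{(n-k)/(k+1)}.$$
These probabilities sum to 1 over $\mathcal F$, which gives the bound. ∎
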